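# Fast recovery from a union of subspaces at any condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegde, Indyk, and Schmidt recover a vector from a union of subspaces using approximate head and tail projections. They assume that the measurement matrix is nearly an isometry on sums of sufficiently many subspaces. We allow any finite condition number $\kappa$ on such sums and any approximation ratios $c_{\mathcal H},c_{\mathcal T}$. With $\gamma=(1+c_{\mathcal T})/c_{\mathcal H}$, sums of $O(\kappa\gamma^2)$ subspaces suffice. Each halving of the residual, down to the noise level, then costs $O(\sqrt\kappa)$ matrix-vector products, $O(\kappa\gamma^2)$ head projections, and one tail projection.

For deterministic black-box algorithms in high dimension, with $\kappa,c_{\mathcal T}\ge3$ and $c_{\mathcal H}\le1/2$, the size of the sums and the number of head projections are optimal up to constants. A second, slower algorithm uses sums of the same size and needs only bounded distortion into an arbitrary normed space.

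## 1 Introduction

We want to estimate a vector $\theta^*\in\mathbb R^d$ from
$$y=X\theta^*+e, \tag{1}$$
where $X\in\mathbb R^{n\times d}$, the vector $e$ is arbitrary noise, and $\theta^*$ lies in a union of subspaces. Sparse vectors and low-rank matrices are the standard examples. Exact projections onto such a union can be expensive. Hegde, Indyk, and Schmidt [1] therefore use a head projection and a tail projection with approximation ratios $c_{\mathcal H}$ and $c_{\mathcal T}$.

Their main result [1, Theorems 5 and 17] gives error $C\|e\|$ after $O(\log(\|\theta^*\|/\|e\|))$ iterations. It requires the restricted isometry property (RIP), with a sufficiently small constant $\delta$, on sums of $c$ subspaces. We call $c$ the *order*.

Both requirements become severe for coarse projections. The analysis in [1] needs $\delta=O(1/c_{\mathcal T}^2)$. Each round of its boosting procedure doubles the order and raises a head ratio $1-\varepsilon$ by only $O(\varepsilon^2)$. The resulting bound on $c$ is exponential in $c_{\mathcal T}^2$.

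### 1.1 Our contributions

We replace near-isometry by the bounds $\mu\|u\|\le\|Xu\|\le L\|u\|$, and write
$$\kappa=L^2/\mu^2,\qquad \gamma=(1+c_{\mathcal T})/c_{\mathcal H}.$$
The RIP corresponds to $\kappa=(1+\delta)/(1-\delta)$.

**Theorem 1 (informal).** *Suppose that we have head and tail projections as in [1], and that the bounds above hold at order $O(\kappa\gamma^2)$. Let $t=\log(\|y\|/\|e\|)$. Then an estimate with error at most $3\|e\|/\mu$ can be computed with $O(\sqrt\kappa\,t)$ multiplications by $X$ and $X^T$, $O(\kappa\gamma^2t)$ head projections, and $O(t)$ tail projections. All hidden constants are absolute.*

The number of multiplications is that of conjugate gradients on a *known* subspace. Neither this number nor the error bound has a factor depending on the approximation ratios. Section 3 gives the formal statement. We also prove the following.

- **General norms (Section 4).** Order $O(\kappa\gamma^2)$ still suffices when $Xu$ is measured in any norm whose subgradients we can compute. For constant $\kappa$ and $\gamma$, the number of projections remains logarithmic.
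- **Lower bounds (Section 5).** Let $\kappa,c_{\mathcal T}\ge3$ and $c_{\mathcal H}\le1/2$. A deterministic algorithm that sees the model only through $o(d)$ projections needs order $\Omega(\kappa\gamma^2)$. For small relative error $\varepsilon$, it also needs $\Omega(\kappa\gamma^2\log(1/\varepsilon))$ head projections.
- **Applications (Sections 6 and 7).** We recover $d_1\times d_1$ matrices of rank $k$ in time $\tilde O(\sqrt\kappa\,T_X+\kappa kd_1^2)$. Here $\kappa$ is the condition number at rank $O(\kappa k)$, and $T_X$ is the cost of a multiplication. We also handle heavy-tailed rows and gross corruptions under a moment condition.

Our algorithms take $\mu,L,c_{\mathcal H},c_{\mathcal T}$ as inputs and are analyzed in exact arithmetic. We have not optimized constants. For nearly exact projections and very small $\delta$, [1, Theorem 9] works at a smaller constant order than ours.

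### 1.2 Prior work

Earlier guarantees for general unions of subspaces [2] and for approximate projections [1, 3, 4] require a small RIP constant.

More is known for specific models. For $k$-sparse vectors, Jain, Tewari, and Kar [5] allow any $\kappa$, using sparsity $O(\kappa^2k)$ and $O(\kappa)$ iterations per halving of the error. Axiotis and Sviridenko [6] reduce the sparsity to $O(\kappa k)$. Both papers have low-rank versions. Lin and Xiao [7] obtain $O(\sqrt\kappa\log\kappa)$ iterations per halving for $\ell_1$-regularized least squares. These analyses rely on coordinates or singular vectors. We know of no earlier accelerated rate, or matching bounds on the order, for arbitrary subspace models.

Non-Euclidean measurement norms arise because rank-one measurements fail the usual RIP but satisfy an $\ell_1$ analogue [8]. See [9, 10] for fast algorithms with such measurements. Ding and Wang [11] use sharpness and restarts for sparse and low-rank recovery.

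Our proofs use several known ideas.

- The acceleration argument, with mutually orthogonal increments, follows the conjugate gradient method of Nemirovski and Yudin [12].
- We approximate gradients by a greedy algorithm with free relaxation [13]. Greedy approximation of gradients also appears in [14].
- Lan and Zhou [15] separate gradient calls from exact linear optimization calls over convex sets.
- Section 4 uses the approximate projection step of Kakade, Kalai, and Ligett [16], and Maurey's sampling argument in the manner of [17].
- The lower bounds use the resisting-oracle method of [12].

## 2 Subspace models and approximate projections

We use the setting of [1]. A *subspace model* $\mathbb U$ is a nonempty set of subspaces of $\mathbb R^d$, and $\mathcal M(\mathbb U)$ is their union. The model $\mathbb U\oplus\mathbb V$ consists of all sums $U+V$ with $U\in\mathbb U$ and $V\in\mathbb V$. We write $\oplus^c\mathbb U$ for the $c$-fold sum. Unmarked norms are Euclidean.

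**Definition 2 (Approximate projections [1]).** *A $(c_{\mathcal T},\mathbb U,\mathbb U_{\mathcal T})$-approximate tail projection maps $b$ to a subspace $W\in\mathbb U_{\mathcal T}$ with $\|b-P_Wb\|\le c_{\mathcal T}\|b-P_Ub\|$ for all $U\in\mathbb U$. A $(c_{\mathcal H},\mathbb V,\mathbb U_{\mathcal H})$-approximate head projection maps $b$ to a subspace $W\in\mathbb U_{\mathcal H}$ with $\|P_Wb\|\ge c_{\mathcal H}\|P_Vb\|$ for all $V\in\mathbb V$.*

Throughout, we make the same assumptions on the model as [1, Theorem 17]:

- $\theta^*\in\mathcal M(\mathbb U)$.
- $\mathcal T$ is a $(c_{\mathcal T},\mathbb U,\mathbb U_{\mathcal T})$-approximate tail projection.
- $\mathcal H$ is a $(c_{\mathcal H},\mathbb U\oplus\mathbb U_{\mathcal T},\mathbb U_{\mathcal H})$-approximate head projection, with $0<c_{\mathcal H}\le1$.

Our algorithms use only the projected vectors $P_Wb$, which we denote by $\mathcal T(b)$ and $\mathcal H(b)$. The head guarantee gives
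$$\langle b,r\rangle\le\|r\|\,\|\mathcal H(b)\|/c_{\mathcal H}\qquad\text{for all } r\in\mathcal M(\mathbb U\oplus\mathbb U_{\mathcal T}). \tag{2}$$

**Definition 3 (Subspace conditioning).** *Let $\mathcal M_c=\mathcal M(\mathbb U\oplus\mathbb U_{\mathcal T}\oplus(\oplus^c\mathbb U_{\mathcal H}))$ and $0<\mu\le L$. The matrix $X$ is $(\mu,L)$-conditioned at order $c$ if $\mu\|u\|\le\|Xu\|\le L\|u\|$ for all $u\in\mathcal M_c$.*

## 3 An accelerated recovery framework using approximate projections

Boosting the head projection to a fixed accuracy in every gradient step would use too many subspaces. We instead accept a subspace only if it reduces the residual enough. A single telescoping sum then bounds both the number of subspaces and the number of gradient steps.

### 3.1 Least squares with an approximate head projection

**Algorithm 1** Accelerated fitting

```
1: function FIT(A, z, v₀, β, τ, N)
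2:   v ← v₀,  w ← 0
3:   for j = 1, …, N do
4:     p ← a minimizer of ‖z − Ap‖ over span(v₀, v, w)
5:     R ← ‖z − Ap‖²
6:     if R ≤ τ² then return p
7:     b ← Aᵀ(z − Ap),  h ← 0
8:     while a = H(b − h) satisfies ‖a‖ > c_H R / (4β) do
9:       h ← the projection of b onto span(v₀, w, h, a)
10:    v ← p + h,  w ← w + h/R
11:  return p
```

The next lemma is the main step of the analysis. Its first part does not depend on the noise.

**Lemma 4.** *Let $\beta,\tau>0$, $N\ge1$, and $v_0\in\mathcal M(\oplus^{c_0}\mathbb U_{\mathcal H})$. Set $c_1=\lceil32\beta^2/(c_{\mathcal H}\tau)^2\rceil$. Assume that $\|Au\|\le\|u\|$ on $\mathcal M(\oplus^{c_0+c_1}\mathbb U_{\mathcal H})$.*

*(a) FIT invokes $\mathcal H$ at most $c_1+N$ times, and its output $p$ lies in $\mathcal M(\oplus^{c_0+c_1}\mathbb U_{\mathcal H})$.*

*(b) If $r\in\mathcal M(\mathbb U\oplus\mathbb U_{\mathcal T})$ satisfies $\|r\|\le\beta$ and $N\ge6\|r-v_0\|/\tau$, then*
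$$\|z-Ap\|\le\max\{\tau,\;2\|z-Ar\|\}.$$

*Proof.* Let $p_j,R_j,b_j,h_j,w_j$ denote the values at the end of iteration $j$.

We begin with the inner loop. The normal equations for Line 4 show that $b$ is orthogonal to $v_0$, $w$, and $p$. The vector $b-h$ is orthogonal to $v_0$, $w$, and $h$: this holds for $h=0$, and Line 9 preserves it. Hence, throughout the inner loop,
$$h\perp v_0,\qquad h\perp w,\qquad\langle b,h\rangle=\|h\|^2. \tag{3}$$

Since $a$ is an orthogonal projection of $b-h$, we have $\|b-h-a\|^2=\|b-h\|^2-\|a\|^2$. The span in Line 9 contains $h+a$, and $\|h\|^2=\|b\|^2-\|b-h\|^2$. So each execution of Line 9 increases $\|h\|^2/R^2$ by more than $c_{\mathcal H}^2/(16\beta^2)$.

Consider a moment in the inner loop of iteration $j$ at which Line 9 has been executed at most $c_1$ times in total. All values of $p,v,w,h$ so far lie in a common subspace from $\oplus^{c_0+c_1}\mathbb U_{\mathcal H}$. The assumption on $A$ and Equation (3) give
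$$0\le\|z-A(p+h)\|^2\le R-2\langle b,h\rangle+\|h\|^2=R-\|h\|^2 .$$
Thus the current $h$ satisfies $\|h\|^2\le R_j$. Moreover, $R_{i+1}\le R_i-\|h_i\|^2$ for $i<j$, because $p_i+h_i$ is feasible in the next execution of Line 4. Since $R_j>\tau^2$, we obtain
$$\sum_{i<j}\frac{\|h_i\|^2}{R_i^2}+\frac{\|h\|^2}{R_j^2}\le\sum_{i<j}\Big(\frac1{R_{i+1}}-\frac1{R_i}\Big)+\frac1{R_j}<\frac2{\tau^2}. \tag{4}$$

Line 9 has therefore been executed fewer than $32\beta^2/(c_{\mathcal H}\tau)^2\le c_1$ times. So the count never reaches $c_1$, and Equation (4) holds during the entire run. Each iteration makes at most one further call to $\mathcal H$, which ends its inner loop. This proves (a).

Now suppose that (b) fails. The $R_j$ are nonincreasing, so all $N$ iterations are completed and $\sqrt{R_j}>2\|z-Ar\|$ for every $j$. As $b_j\perp p_j$,
$$\langle b_j,r\rangle=\langle b_j,r-p_j\rangle=R_j-\langle z-Ap_j,\,z-Ar\rangle\ge R_j/2 .$$
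The stopping rule in Line 8 and Equation (2) give $\langle b_j-h_j,r\rangle\le R_j/4$. Using $h_j\perp v_0$, we get $\langle h_j,r-v_0\rangle\ge R_j/4$. Dividing by $R_j$ and summing yields
$$\langle w_N,r-v_0\rangle\ge N/4 .$$
On the other hand, $h_j\perp w_{j-1}$, so Equation (4) gives $\|w_N\|^2=\sum_j\|h_j\|^2/R_j^2<2/\tau^2$. By Cauchy–Schwarz, $N\le4\sqrt2\,\|r-v_0\|/\tau$. This contradicts the assumptions on $N$. ∎

Each iteration of FIT needs one multiplication by $A^T$ and one by $A$, applied to $h$. The vectors $Av$ and $Aw$ are updated by linearity.

### 3.2 Convergence of AS-CG

A tail projection discards the accumulated subspaces, but it can multiply the error by $1+c_{\mathcal T}$. We repair this loss by running FIT with the *identity* matrix. The repair does not involve $X$, which is why the number of multiplications does not grow with $c_{\mathcal T}$.

**Algorithm 2** Approximate subspace conjugate gradients

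```
1: function AS-CG(y, X, t)
2:   x ← 0
3:   repeat t times
4:     ρ ← ‖y − Xx‖;  if ρ = 0 then return x
5:     ε ← 3ρ/(2μ),  β ← (1 + c_T) ε,  θ ← T(x)
6:     v₀ ← FIT(I, x − θ, 0, β, 2ε, ⌈3(1 + c_T)⌉)
7:     p ← FIT(X/L, (y − Xθ)/L, v₀, β, ρ/(2L), ⌈54√κ⌉)
8:     if ‖y − X(θ + p)‖ < ρ then x ← θ + p
9:   return x
```

**Theorem 5.** *Let $y$ be as in Equation (1), and let $\theta^*,\mathcal T,\mathcal H$ be as in Section 2. Assume that $X$ is $(\mu,L)$-conditioned at order $c=\lceil300\kappa\gamma^2\rceil$. Then $\hat\theta=\text{AS-CG}(y,X,t)$ satisfies*
$$\|\hat\theta-\theta^*\|\le\frac{\|e\|+\max\{2^{-t}\|y\|,\;2\|e\|\}}{\mu}.$$
*Each round uses $O(\sqrt\kappa)$ multiplications by $X$ and $X^T$, $O(\kappa\gamma^2)$ invocations of $\mathcal H$, one invocation of $\mathcal T$, and $O(\sqrt\kappa\,n+\kappa\gamma^2d)$ further operations.*

*Proof.* The value of $c_1$ in Lemma 4 is $\lceil8\gamma^2\rceil$ for Line 6 and $\lceil288\kappa\gamma^2\rceil$ for Line 7. These add up to at most $c$, so the lemma applies to both calls. Part (a) gives the operation counts. It also shows that $x-\theta^*\in\mathcal M_c$ at all times. Hence
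$$\|x-\theta^*\|\le(\|y-Xx\|+\|e\|)/\mu. \tag{5}$$

It remains to show that a round starting with residual norm $\rho$ ends with residual norm at most $\max\{\rho/2,2\|e\|\}$. If $\rho<2\|e\|$, this follows from Line 8.

Otherwise, Equation (5) gives $\|x-\theta^*\|\le\varepsilon$. The tail guarantee then gives $\|x-\theta\|\le c_{\mathcal T}\varepsilon$. So $r=\theta^*-\theta\in\mathcal M(\mathbb U\oplus\mathbb U_{\mathcal T})$ has norm at most $\beta$.

In Line 6 we have $z-Ar=x-\theta^*$, and the iteration count is at least $6\beta/(2\varepsilon)$. Lemma 4(b) yields $\|x-\theta-v_0\|\le2\varepsilon$. Therefore
$$\|r-v_0\|\le3\varepsilon=9\rho/(2\mu).$$

In Line 7 we have $z-Ar=e/L$ and $6\|r-v_0\|/\tau\le54L/\mu=54\sqrt\kappa$. Lemma 4(b) now yields $\|y-X(\theta+p)\|\le\max\{\rho/2,2\|e\|\}$, as required.

By induction, the final residual norm is at most $\max\{2^{-t}\|y\|,2\|e\|\}$. Equation (5) completes the proof. ∎

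For $e\ne0$, choosing $t=\lceil\log_2(1+\|y\|/\|e\|)\rceil$ gives Theorem 1. One more tail projection gives an estimate in $\mathcal M(\mathbb U_{\mathcal T})$ and multiplies the error by at most $1+c_{\mathcal T}$.

Under the RIP we have $\|y\|\le\sqrt2\|\theta^*\|+\|e\|$. So Theorems 5 and 17 of [1] are the case of constant $\gamma$ and $\kappa$ close to one.

## 4 Recovery in general norms

We now replace the Euclidean residual by a convex function $F:\mathbb R^d\to\mathbb R$. We assume that for some $0<\mu\le L$ and $\nu\ge0$,
$$F(x+u)-F(x)\le L\|u\|\qquad\text{for all }x\in\mathbb R^d,\ u\in\mathcal M_c, \tag{6}$$
$$F(\theta^*+u)-F(\theta^*)\ge\mu\|u\|-\nu\qquad\text{for all }u\in\mathcal M_c. \tag{7}$$
In this section, set
$$N=\lceil256\kappa(1+c_{\mathcal T})^2\rceil,\qquad s=\lceil4N/c_{\mathcal H}^2\rceil,\qquad c=2s=O(\kappa\gamma^2).$$

### 4.1 From sums of subspaces to convex hulls

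Our iterates will now combine more than $c$ subspaces, but they will stay in a multiple of
$$K=\operatorname{conv}\{a\in\mathcal M(\mathbb U_{\mathcal H}):\|a\|\le1\}.$$
Both assumptions extend to this symmetric set with a small loss.

**Lemma 6.** *Let $u\in\lambda K$. Every subgradient $g$ of $F$ satisfies*
$$\langle g,u\rangle\le L(\|u\|+\lambda/\sqrt s). \tag{8}$$
*For every $\theta\in\mathcal M(\mathbb U_{\mathcal T})$, we also have*
$$\mu\|\theta+u-\theta^*\|\le F(\theta+u)-F(\theta^*)+\nu+L\lambda\sqrt{2/s}. \tag{9}$$

*Proof.* The vector $u$ is the mean of a distribution on vectors in $\mathcal M(\mathbb U_{\mathcal H})$ of norm at most $\lambda$. Let $\bar u$ and $\bar u'$ be independent averages of $s$ independent samples from it. Then $\mathbb E\bar u=u$ and $\mathbb E\|\bar u-u\|^2\le\lambda^2/s$.

Equation (6) gives $\langle g,\bar u\rangle\le L\|\bar u\|$. Taking expectations proves Equation (8).

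Next, $\bar u-\bar u'$ and $\theta+\bar u-\theta^*$ lie in $\mathcal M_c$. Jensen's inequality in $\bar u'$ and Equation (6) give
$$\mathbb EF(\theta+\bar u)\le\mathbb EF(\theta+u+\bar u-\bar u')\le F(\theta+u)+L\lambda\sqrt{2/s}.$$
By Equation (7) and Jensen's inequality, the left side is at least $F(\theta^*)+\mu\|\theta+u-\theta^*\|-\nu$. ∎

### 4.2 The recovery algorithm

**Algorithm 3** Subgradient descent with an approximate head projection

```
1: function DESCEND(θ, β)
2:   B ← β/c_H,  η ← β²/N,  τ ← √η / L,  w ← 0
3:   for j = 1, …, N do
4:     w_j ← w,  g ← a subgradient of F at θ + w_j,  q ← w_j − τg
5:     loop
6:       a ← H(q − w), rescaled to norm B unless it is zero
7:       if ⟨q − w, a − w⟩ ≤ η then exit the loop
8:       w ← w + (η / (4B²)) (a − w)
9:   return the point θ + w_j with the smallest value of F
```

**Lemma 7.** *Let $\theta\in\mathcal M(\mathbb U_{\mathcal T})$, $\beta>0$, and $\varepsilon=L\beta/\sqrt N$. DESCEND invokes $\mathcal H$ at most $13N^2/c_{\mathcal H}^2$ times, and its output $x$ satisfies*
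$$\mu\|x-\theta^*\|\le F(x)-F(\theta^*)+\nu+\varepsilon. \tag{10}$$
*If $\|\theta^*-\theta\|\le\beta$, then also $F(x)\le F(\theta^*)+3\varepsilon$.*

*Proof.* Line 8 forms a convex combination, so $w\in BK$ throughout. Since $2B/\sqrt s\le\sqrt\eta$, Equation (9) implies Equation (10).

In iteration $j$, define
$$\Psi(w)=\tfrac12\|q-w_j\|^2-\tfrac12\|q-w\|^2=\tau\langle g,w_j-w\rangle-\tfrac12\|w_j-w\|^2 .$$
For $w\in BK$, Equation (8) with $\lambda=2B$ gives
$$\Psi(w)\le\sqrt\eta\,\|w_j-w\|+\eta-\tfrac12\|w_j-w\|^2\le3\eta/2 .$$
Initially $\Psi=0$. Because $\|a-w\|\le2B$, each execution of Line 8 increases $\Psi$ by at least $\eta^2/(8B^2)$. So Line 8 runs at most $12N/c_{\mathcal H}^2$ times per iteration. This proves the bound on the number of calls.

Now let $r=\theta^*-\theta$ have norm at most $\beta$. Equation (2) gives $\langle q-w,r\rangle\le\langle q-w,a\rangle$. Hence the point $w_{j+1}$ at which the loop exits satisfies $\langle q-w_{j+1},r-w_{j+1}\rangle\le\eta$. Equivalently,
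$$\Psi(r)+\tfrac12\|w_{j+1}-r\|^2\le\Psi(w_{j+1})+\eta .$$
Using the subgradient inequality and $\Psi(w_{j+1})\le3\eta/2$, we get
$$\tau\big(F(\theta+w_j)-F(\theta^*)\big)\le\tfrac12\|w_j-r\|^2-\tfrac12\|w_{j+1}-r\|^2+5\eta/2 .$$
The right sides sum to at most $\beta^2/2+5N\eta/2=3N\eta$. So the best iterate exceeds $F(\theta^*)$ by at most $3\eta/\tau=3\varepsilon$. ∎

We now alternate DESCEND with tail projections. The algorithm does not need to know $\nu$.

**Theorem 8.** *Let $\theta^*,\mathcal T,\mathcal H$ be as in Section 2, and let $F$ be a convex function satisfying Equations (6) and (7). Given a positive bound $\beta_0\ge\|\theta^*\|$ and $t\ge1$, we can compute $\hat\theta$ with*
$$\|\hat\theta-\theta^*\|\le2\nu/\mu+2^{-t}\beta_0 .$$
*The algorithm uses $O(\kappa(1+c_{\mathcal T})^2t)$ values and subgradients of $F$, $O(\kappa^2\gamma^4t)$ invocations of $\mathcal H$, and $t$ invocations of $\mathcal T$.*

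*Proof.* Let $\theta^0=0$, $\beta_i=2^{-i}\beta_0$, and $\varepsilon_i=L\beta_i/\sqrt N$. For $0\le i<t$, compute $x_i=\text{DESCEND}(\theta^i,\beta_i)$ and $\theta^{i+1}=\mathcal T(x_i)$. Return the $x_i$ that minimizes $F(x_i)+\varepsilon_i$.

Call $i$ *good* if $\|\theta^*-\theta^i\|\le\beta_i$. The index $0$ is good. If $i$ is good and $\nu\le4\varepsilon_i$, then Lemma 7 and the tail guarantee give
$$\|\theta^*-\theta^{i+1}\|\le(1+c_{\mathcal T})\,8\varepsilon_i/\mu\le\beta_i/2,$$
so $i+1$ is good.

Let $j$ be the first index below $t$ with $4\varepsilon_j<\nu$, or $j=t-1$ if there is none. Then $j$ is good. Equation (10) holds for every $x_i$, so our selection rule gives
$$\mu\|\hat\theta-\theta^*\|\le F(x_j)+\varepsilon_j-F(\theta^*)+\nu\le\nu+4\varepsilon_j .$$
Finally, $4\varepsilon_j\le\max\{\nu,\mu2^{-t}\beta_0\}$. ∎

**Corollary 9.** *Let $\|\cdot\|_Y$ be a norm on $\mathbb R^n$ whose subgradients we can compute. Suppose that $\mu\|u\|\le\|Xu\|_Y\le L\|u\|$ on $\mathcal M_c$. Then the algorithm of Theorem 8 recovers $\theta^*$ from Equation (1) with error at most $4\|e\|_Y/\mu+2^{-t}\beta_0$.*

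*Proof.* By the triangle inequality, $F(x)=\|y-Xx\|_Y$ satisfies Equations (6) and (7) with $\nu=2\|e\|_Y$. ∎

Each subgradient here costs one multiplication by $X$ and one by $X^T$. We do not claim that the number of head projections in Theorem 8 is optimal.

## 5 Lower bounds for approximate projections

A *black-box algorithm* receives $X$, $y$, and the parameters $\mu,L,c_{\mathcal H},c_{\mathcal T}$. It may compute without restriction, but it learns about the models only through the subspaces returned by $\mathcal H$ and $\mathcal T$.

**Theorem 10.** *Let $\kappa\ge3$, $c_{\mathcal T}\ge3$, and $c_{\mathcal H}\le1/2$, and assume that $m=\lfloor\kappa\gamma^2/4000\rfloor\ge1$. Consider a deterministic black-box algorithm that makes at most $Q$ oracle calls. In each case below, the instance has $e=0$ and $L^2/\mu^2=\kappa$.*

*(a) There is an instance of dimension $O(Q)$, conditioned at order $m$, on which the error is at least $\|\theta^*\|/c_{\mathcal T}$.*

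*(b) Let $t\ge1$ be an integer, and suppose that fewer than $mt$ of the calls go to $\mathcal H$. Then there is an instance of dimension $O(Q+t)$, conditioned at every order, on which the error is at least $2^{-t}\|\theta^*\|/c_{\mathcal T}$.*

*Proof.* We hide part of $\theta^*$ in the kernel of $X$ and answer head queries with decoys. For (a), set $t=1$ and $D=Q+1$. For (b), set $D=m$. In both cases there are fewer than $Dt$ head queries. Let
$$L=\sqrt{\kappa/3}\ge1,\qquad\mu=1/\sqrt3,\qquad\omega=\frac{2}{c_{\mathcal T}-1}\le1,\qquad\alpha=\frac{9c_{\mathcal H}\omega}{L}.$$
Since $c_{\mathcal T}-1\ge(1+c_{\mathcal T})/2$, we have $\alpha^2\le3888/(\kappa\gamma^2)$. Thus $m\alpha^2\le1$ and $\alpha\le1$.

*The instance.* Split $\mathbb R^d$ into mutually orthogonal subspaces $E,G,Z$. The space $E$ has an orthonormal basis $f_1,u_1,\dots,f_t,u_t$, and $\dim G=\dim Z=Q+t+1$. Let $X=LP_{E+G}$. For orthonormal vectors $z_1,\dots,z_t\in Z$ to be chosen later, define
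$$w_j=u_j/L+z_j,\qquad\theta_j=f_j+\omega w_j,\qquad\theta^{\le k}=\sum_{j\le k}2^{-j}\theta_j,\qquad\theta^*=\theta^{\le t}.$$
The observation $y=X\theta^*$ does not depend on the $z_j$. The $\theta_j$ are orthogonal with $1\le\|\theta_j\|^2\le3$, so
$$\|\theta^*-\theta^{\le k-1}\|\le2^{1-k}. \tag{11}$$
In particular, $\|\theta^*\|\le1$.

A *decoy at level $j$* is a vector $\alpha u_j+g$ with $g\in G$. The vectors $g$ of all decoys will be orthonormal. The models are as follows.

- $\mathbb U$ consists of the span of $\theta^*$.
- $\mathbb U_{\mathcal T}$ consists of the spans of $\theta^{\le k}$ for $0\le k\le t$.
- $\mathbb U_{\mathcal H}$ consists of the spans of $f_1,\dots,f_t$, any subset of the $w_j$, and at most one decoy.

*The answers.* Each level is *hidden* at first. A repeated query receives its earlier answer.

For a new tail query, let $k$ be the first hidden level, and return the span of $\theta^{\le k-1}$.

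For a new head query $b$, let $W_0$ be spanned by all $f_i$ and by the $w_i$ of the levels that are no longer hidden. Choose the hidden level $j$ that maximizes $M=|\langle b,u_j\rangle|$. Choose a unit vector $g\in G$ orthogonal to $b$ and to all earlier choices of $g$. Return $W=W_0+\operatorname{span}(\alpha u_j+g)$.

Once a level has received $D$ decoys, it stops being hidden. We then fix its $z_j$ orthogonal to all queries so far. Since there are fewer than $Dt$ head queries, some level stays hidden until the end. We fix the remaining $z_j$ orthogonal to all queries and to the output. The dimensions of $G$ and $Z$ permit these choices.

The error is now at least $2^{-t}\omega\ge2^{1-t}\|\theta^*\|/c_{\mathcal T}$, which gives both claimed bounds. It remains to check that the instance is valid. On inputs that were never queried, let $\mathcal T$ return the span of $\theta^*$, and let $\mathcal H$ return the span of all $f_j$ and $w_j$. These answers have ratio one.

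*The tail guarantee.* Level $k$ was hidden when $b$ was queried, so $b\perp z_k$. Hence $\|b-\lambda\theta^*\|\ge|\lambda|2^{-k}\omega$ for every $\lambda\in\mathbb R$. Equation (11) gives
$$\|b-\lambda\theta^{\le k-1}\|\le(1+2/\omega)\|b-\lambda\theta^*\|=c_{\mathcal T}\|b-\lambda\theta^*\|.$$

*The head guarantee.* Let $v\in\mathcal M(\mathbb U\oplus\mathbb U_{\mathcal T})$ be a unit vector, and write $v=\sum_ix_i\theta_i$. Then $\|x\|\le1$. Moreover, $x$ consists of at most two geometric sequences of ratio $1/2$, so $\|x\|_1\le2\sqrt2<3$.

We have $v=P_{W_0}v+\omega\sum_{i\text{ hidden}}x_iw_i$, and $b\perp z_i$ for every hidden $i$. Therefore
$$c_{\mathcal H}\langle b,v\rangle\le\tfrac12\|P_{W_0}b\|+3c_{\mathcal H}\omega M/L\le\|P_Wb\| .$$
The last step uses $W_0\subseteq W$ and $\|P_Wb\|\ge\alpha M/\sqrt2\ge6c_{\mathcal H}\omega M/L$.

*The conditioning.* Clearly $\|Xv\|\le L\|v\|$ for all $v$. In both (a) and (b), a vector $v$ at the stated order is a combination of the $f_j$, the $w_j$, and at most $m$ decoys per level.

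Let $\psi_j=u_j-\alpha\sum g$, where the sum is over the decoys used at level $j$. The $\psi_j$ are mutually orthogonal, and $\|\psi_j\|^2\le1+m\alpha^2\le2$. Each $\psi_j$ is orthogonal to all $f_i$, to all decoys used, and to $w_i$ for $i\ne j$. It follows that $\langle Xv,\psi_j\rangle$ is the coefficient of $w_j$ in $v$, which equals $\langle v,z_j\rangle$. Thus
$$\|v\|^2=\|Xv\|^2/L^2+\sum_j\langle Xv,\psi_j\rangle^2\le3\|Xv\|^2 . \qquad∎$$

In the noiseless case, Theorem 5 gives relative error $2^{-t}\sqrt\kappa$. For target errors $\varepsilon\le1/(\kappa c_{\mathcal T}^2)$, its $O(\kappa\gamma^2\log(1/\varepsilon))$ head projections therefore match part (b).

The case $\mathbb U=\{\mathbb R^d\}$ is an ordinary linear system. Our number of multiplications matches the classical $\Omega(\sqrt\kappa\log(1/\varepsilon))$ bound for that problem, which holds for deterministic matrix-vector methods in sufficiently high dimension [12, 18].

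## 6 Low-rank matrix recovery

Let $\mathbb U_k$ be the subspace model of $d_1\times d_1$ matrices of rank at most $k$. We use the projections that [1] derives from the block Krylov method of Musco and Musco [19].

**Fact 11 ([1, Fact 11 and Theorem 18]).** *A $(1/2,\mathbb U_k,\mathbb U_k)$-approximate head projection and a $(2,\mathbb U_k,\mathbb U_k)$-approximate tail projection of a given matrix can be computed with probability $1-\psi$ in time $O(kd_1^2\operatorname{polylog}(d_1/\psi))$.*

This yields an extension of [1, Theorem 6] to every condition number.

**Theorem 12.** *There is an absolute constant $C$ with the following property. Suppose that $\mu\|u\|_F\le\|Xu\|\le L\|u\|_F$ for all matrices $u$ of rank at most $C\kappa k$. Let $T_X\ge n$ be the time for a multiplication by $X$ or $X^T$. Given $y$ as in Equation (1), with $\theta^*$ of rank at most $k$, we can achieve error $(3\|e\|+2^{-t}\|y\|)/\mu$ with probability $0.99$ in time*
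$$\tilde O\big((\sqrt\kappa\,T_X+\kappa kd_1^2)\,t\big).$$

*Proof.* Use Fact 11 at rank $k$ for $\mathcal T$ and at rank $2k$ for $\mathcal H$. Then $\gamma=6$, and the matrices in $\mathcal M_c$ have rank at most $(2+2c)k=O(\kappa k)$. Apply Theorem 5, with $\psi=\Theta(1/(\kappa t))$ and a union bound over the $O(\kappa t)$ projections. ∎

The same argument applies to $k$-sparse vectors, with linear-time selection as the projection. It gives running time $O((\sqrt\kappa\,T_X+\kappa d)\,t)$ when $X$ is $(\mu,L)$-conditioned on vectors of sparsity $O(\kappa k)$.

## 7 Sample complexity with heavy tails and outliers

Finally, we apply Theorem 8 to random matrices that need not satisfy the RIP. Let the rows $\xi_1,\dots,\xi_n$ of $X$ be independent copies of a vector $\xi$ such that, for some $a\in(0,1]$,
$$\mathbb E\langle\xi,u\rangle^2\le\|u\|^2\quad\text{and}\quad\mathbb E|\langle\xi,u\rangle|\ge a\|u\|\qquad\text{for all }u .$$
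Let $c=O(\gamma^2/a^2)$ be the order from Section 4 for $\mu=a/2$ and $L=2$. Following Mendelson [20], we measure the size of the model by
$$W_n=\mathbb E\sup_{u\in\mathcal M_c,\ \|u\|=1}\ \frac1{\sqrt n}\sum_{i=1}^n\sigma_i\langle\xi_i,u\rangle ,$$
where the $\sigma_i$ are independent random signs. For Gaussian rows, this is the Gaussian width.

**Theorem 13.** *If $n\ge(480W_n/a)^2$, then the following holds with probability at least $0.9$ over $X$. For all $\theta^*\in\mathcal M(\mathbb U)$ with $\|\theta^*\|\le\beta_0$ and all $e$, the algorithm of Theorem 8 with $F(x)=\|y-Xx\|_1/n$ satisfies*
$$\|\hat\theta-\theta^*\|\le\frac8{an}\min_{|S|\le a^2n/64}\ \sum_{i\notin S}|e_i|+2^{-t}\beta_0 .$$

*Proof.* Let $\phi_1(x)=|x|$ and $\phi_2(x)=(|x|-4/a)_+$. Let $Z_l$ be the supremum, over unit vectors $u\in\mathcal M_c$, of
$$\Big|\frac1n\sum_i\phi_l(\langle\xi_i,u\rangle)-\mathbb E\phi_l(\langle\xi,u\rangle)\Big| .$$
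Both functions are 1-Lipschitz and vanish at zero. Symmetrization and contraction [21, Lemma 6.3 and Theorem 4.12] give $\mathbb EZ_l\le4W_n/\sqrt n$. By Markov's inequality, $Z_1+2Z_2\le a/4$ with probability at least $0.9$. We condition on this event.

For unit $u\in\mathcal M_c$ we have $a-Z_1\le\|Xu\|_1/n\le2$. The upper bound gives Equation (6) with $L=2$. Since $\phi_2(x)\le ax^2/16$, every set $S$ with $|S|\le a^2n/64$ satisfies
$$\frac1n\sum_{i\in S}|\langle\xi_i,u\rangle|\le\frac a{16}+\frac a{16}+Z_2 .$$
By the triangle inequality and homogeneity, every $u\in\mathcal M_c$ satisfies
$$F(\theta^*+u)-F(\theta^*)\ge\frac1n\Big(\|Xu\|_1-2\sum_{i\in S}|\langle\xi_i,u\rangle|-2\sum_{i\notin S}|e_i|\Big)\ge\frac a2\|u\|-\frac2n\sum_{i\notin S}|e_i| .$$
This is Equation (7) with $\mu=a/2$, so Theorem 8 applies. ∎

For constant $a$ and $\gamma$, the algorithm uses $O(t)$ projections and multiplications. It tolerates arbitrary corruption of a constant fraction of the observations.
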